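# Approximability of infeasible parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter-dependent linear matrix inequality may have no solution and still be satisfiable for most parameter values. Suppose that a ball of radius $r$, contained in the unit ball of $\mathbb{R}^d$, satisfies it outside a parameter set of probability at most $\eta$. Known randomized techniques then find in polynomial time a point with violation probability $O(\min\{d,1/r\})\,\eta$. This paper proves that neither exponent can be lowered unless NP = RP. For every fixed $0<\epsilon<1$, it is NP-hard to distinguish the case $\eta\le\max\{d,1/r\}^{-1+\epsilon}$ from the case that every point has violation probability at least $1-\exp(-d^{\epsilon/2})$. This holds for diagonal inequalities that are affine in independent, uniformly distributed parameters, when the matrix size and the number of parameters may grow. The same construction shows that minimizing the number of violated linear inequalities in $d$ variables is NP-hard within the factor $d^{1-\epsilon}$.

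**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, infeasibility, computational complexity, hardness of approximation.

## 1. Introduction

Robust and gain-scheduled control lead to linear matrix inequalities (LMIs) that have to hold for every value of a parameter. Oishi and Kimura (2001), extending the method of Polyak and Tempo (2000), solved such LMIs by alternating random sampling with subgradient corrections. They showed that any positive violation probability is reached in a number of iterations independent of the parameter dimension. Their analysis needs a ball of exact solutions, and their paper ends by asking what happens when no solution exists.

This case is a natural one for a probabilistic approach. A designer who accepts a small violation probability has no reason to require an exact solution, which a few exceptional parameter values may destroy. Calafiore and Polyak (2001) treated infeasible LMIs by minimizing the mean size of the violation, and Oishi (2007) gave stopping rules that detect the absence of a ball of solutions. These results do not tell how closely an efficient algorithm can approach the smallest violation *probability*.

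Two guarantees follow from known ideas. Let $d$ be the number of variables, and let a ball of relative radius $r$ violate the LMI with probability at most $\eta$. A perceptron-type iteration attains the violation probability $O(\eta/r)$, and a small scenario program attains $O(d\eta)$. Both guarantees become empty when $\eta$ exceeds $\max\{r,1/d\}$, although a very good design may still exist there.

This paper shows that the loss is inherent in the problem. Unless NP = RP, no polynomial-time randomized algorithm attains the factor $\max\{d,1/r\}^{1-\epsilon}$ for any fixed $\epsilon>0$. Slightly above the level at which the two guarantees become empty, it is hard even to find a point that satisfies the LMI for one percent of the parameters. The hard LMIs are systems of linear inequalities in which some coefficients vary independently and uniformly in intervals. The result concerns the worst case, and the matrix size and the parameter dimension grow with $d$.

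The closest earlier results concern finite systems of linear inequalities. The minimum number of violated inequalities can be approximated within $d+1$. Factors of the form $2^{(\log d)^{1-\epsilon}}$ are excluded unless NP has quasi-polynomial algorithms (Arora, Babai, Stern, & Sweedyk, 1997; Amaldi & Kann, 1998). With a margin $r$, convex surrogates give a factor of order $1/r$; see Teh and Goldberg (2026) for a recent use. Ben-David, Loker, Srebro, and Sridharan (2012) proved that this order is optimal among such surrogates. Against all algorithms that return a linear classifier, Diakonikolas, Kane, and Manurangsi (2019) excluded the factor $(1/r)^{1/(\log\log(1/r))^{c}}$, and a small fixed power of $1/r$ under the sliding scale conjecture. Section 5 raises both hardness exponents to $1-\epsilon$ by a deterministic polynomial-time reduction. To our knowledge, neither exponent was known.

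The reduction does not use probabilistically checkable proofs, but it draws on several earlier ideas.

- Umans (1999) produced large gaps by encoding a witness so that a short list of symbols leaves few candidates. His decoder is a general circuit, which is not available inside an LMI.
- Marx (2013) used perfect hashing to let a monotone circuit process a small set, at a cost exponential in the size of that set.
- The code used here, and the proof of its list bound, are due to Guruswami and Rudra (2008); see also Guruswami, Umans, and Vadhan (2009).
- Consistent local tables go back to Sherali and Adams (1990). Controlling their errors through logarithmic depth is familiar from Kalai, Raz, and Rothblum (2014).
- Sparse tables of Reed–Solomon evaluations also appear in the reduction announced by OpenAI (2026), which gives small fixed powers for the binary nearest codeword and closest vector problems. That work is cited from memory, and none of its results is used.

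The new step is a system of linear equations of polynomial size whose nonnegative solutions carry out the decoding, even when the equations hold only approximately (Lemma 2).

The notation is as follows. The symbols $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_{\mathrm F}$ denote the Euclidean norm, the sum of absolute values, and the Frobenius norm. For a symmetric matrix $V$, the inequality $V\le O$ means negative semidefiniteness, and $V^+$ is its positive semidefinite part. Inequalities between vectors are componentwise. A vector $X$ indexed by a finite set is regarded as a measure, so that $X(U)$ is the sum of its entries over $U$. The unit mass at $z$ is $\delta_z$. The equality NP = RP would mean that NP-complete problems have polynomial-time randomized algorithms with one-sided error.

## 2. Algorithms for the infeasible case

We begin with the problem.

**Problem.** Let $P=[-1,1]^n$ carry a probability distribution that can be sampled, and let $Q$ be the closed unit ball of $\mathbb{R}^d$. Let $V(q,p)$ be a symmetric matrix that is affine in $q\in\mathbb{R}^d$ and continuous in $p\in P$. For $B\subset\mathbb{R}^d$, define
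$$v(B):=\mathrm{Prob}\{p\in P: V(q,p)\not\le O\text{ for some }q\in B\},$$
and write $v(q):=v(\{q\})$. The LMI is called *$(r,\eta)$-feasible* if $v(B)\le\eta$ for some closed ball $B\subset Q$ of radius $r$. Given $0<r<1$, $0<\eta\le1$, and an $(r,\eta)$-feasible LMI, find $q$ with $v(q)\le\alpha\eta$, where the *approximation factor* $\alpha$ is as small as possible. □

**Remark.** The limit $\eta=0$ corresponds to the standing assumption of Oishi and Kimura (2001). Since the domain is normalized, $1/r$ plays the role of their ratio $R/r^*$. In this section we count samples and operations in real arithmetic, including evaluations and eigenvalue decompositions of $V$. □

The first algorithm uses the usual subgradient direction with a step of fixed length. Let $\Pi$ be the projection onto $Q$.

**Algorithm 1.**

0. Set $q^0:=0$ and $K:=\lceil 1/(r\eta)\rceil$.
1. For $k=0,\dots,K-1$, sample $p^k$. If $V(q^k,p^k)\not\le O$, take a subgradient $h$ of $\|V(\cdot,p^k)^+\|_{\mathrm F}$ at $q^k$ and, provided that $h\ne0$, set $q^{k+1}:=\Pi(q^k-rh/\|h\|)$. In all other cases set $q^{k+1}:=q^k$.
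2. Return one of $q^0,\dots,q^{K-1}$, chosen uniformly at random. □

**Proposition 1.** *For an $(r,\eta)$-feasible LMI, the output of Algorithm 1 satisfies $v(q)\le10\eta/r$ with probability at least $1/2$.*

This is the perceptron argument for inseparable data (see Freund & Schapire, 1999). The proof is in Appendix A.

The second algorithm follows Kearns and Li (1993) in drawing so few samples that all of them are likely to be harmless. Let $e_1,\dots,e_d$ be the coordinate vectors.

**Algorithm 2.**

0. Sample $p^1,\dots,p^K$, where $K:=\lceil1/\eta\rceil-1$.
1. Apply the ellipsoid method, with objective accuracy $r^2/(4d)$ and inner radius $r/2$, to minimize $\|q\|^2$ over $q\in Q$ subject to $V(q\pm(r/2)e_i,p^k)\le O$ for all $i$, all $k$, and both signs.
2. Return the best feasible point found, or $0$ if none is found. □

**Proposition 2.** *For an $(r,\eta)$-feasible LMI, Algorithm 2 uses $O(d^2\ln(2d/r))$ ellipsoid iterations, and its output satisfies $v(q)\le(2d+3)\eta$ with probability at least $1/8$.*

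The proof is in Appendix B. The better of the two algorithms thus has the factor $10\min\{d,1/r\}$.

## 3. Optimality of the exponents

We reduce from the NP-complete *exact cover* problem (Karp, 1972). Its input is a list of $t$ subsets of a finite set, and the question is whether some of them partition that set. Adding empty subsets does not change the answer, so $t$ may be assumed larger than any given constant.

An LMI is said to be of *interval type* if:

- $p$ is uniformly distributed on $P$;
- $V$ is diagonal, has rational coefficients, and is affine in each of $q$ and $p$;
- each diagonal entry involves at most one parameter, and each parameter enters only one entry.

**Theorem 1.** *Fix $0<\epsilon<1$. From an instance of exact cover, one can compute in deterministic polynomial time positive integers $d\ge t$, $1/r$, and $g$, all polynomially bounded in the size of the instance, such that*
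$$g\ge\max\{d,1/r\}^{1-\epsilon}.$$
*Given also a rational $0<\eta\le1$, one can compute in polynomial time an LMI of interval type in $d$ variables with the following properties.*

(a) *If an exact cover exists, the LMI is $(r,\eta)$-feasible.*

(b) *If no exact cover exists, then $v(q)\ge1-\exp(-g\eta)$ for every $q\in\mathbb{R}^d$.*

Two consequences follow by choosing $\eta$.

**Corollary 1.** *Fix $0<\epsilon<1$. For LMIs of interval type, it is NP-hard to distinguish those that are $(r,\eta)$-feasible with $\eta\le\max\{d,1/r\}^{-1+\epsilon}$ from those with $v(q)\ge1-\exp(-d^{\epsilon/2})$ for every $q$.*

**Corollary 2.** *Fix $0<\epsilon<1$. Suppose that a randomized algorithm runs in time polynomial in the input length, $1/r$, and $1/\eta$. Suppose that, on every $(r,\eta)$-feasible LMI of interval type, it attains the factor $\max\{d,1/r\}^{1-\epsilon}$ with probability at least $1/8$. Then NP = RP.*

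The theorem rests on the next lemma, which is proved in Section 4.

**Lemma 1.** *Fix an integer $m\ge4$. From an instance of exact cover, one can compute in polynomial time a polynomially bounded prime $s>t$ and a system $Ay=0$ with one distinguished variable $y_0$ and a set of variables called terminals. The matrix $A$ has entries in $\{0,\pm1\}$, at least $s$ columns, and at most $s^{m^2+14m}$ rows and columns. Each row has between $1$ and $s^{12m}$ nonzero entries. Moreover, the following hold.*

(a) *If an exact cover exists, the system has a zero-one solution $y^*$ with $y_0^*=1$. At most $s^{14m}$ of its entries, and at most $s^{2m}$ of its terminals, are equal to one.*

(b) *If no exact cover exists, then for every $y\ge0$ and every set $S$ of fewer than $s^{m^2-m}$ terminals,*
$$y_0\le s^m\Big(\sum_{\text{terminals }i\notin S}y_i+\|Ay\|_1\Big).$$

*Proof of Theorem 1.* Apply Lemma 1 with a fixed integer $m\ge40/\epsilon$. Let $d$ be the number of columns of $A$, and put
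$$\rho:=s^{-m^2-28m},\qquad r:=s^{-m^2-36m},\qquad g:=s^{m^2-4m},\qquad\theta:=\eta s^{-2m}.$$
Then $\max\{d,1/r\}=1/r$. The required bound on $g$ follows from $(m-4)/(m+36)\ge1-\epsilon$.

Write $y=s^{8m}q$, and introduce one parameter $p_i$ for each terminal $i$. The diagonal LMI consists of the parameter-free inequalities
$$y\ge0,\qquad y_0\ge1,\qquad -2\rho s^{12m}\le(Ay)_j\le2\rho s^{12m}\quad\text{for all }j,\tag{1}$$
together with
$$(p_i-1+2\theta)\,y_i\le4\theta\rho\quad\text{for all terminals }i.\tag{2}$$
It is of interval type.

Suppose that an exact cover exists. In the coordinates $y$, take the ball of radius $\rho$ centered at $y^*+\rho(1,\dots,1)^{\mathrm T}$. Its points have norm at most $s^{7m}+\rho\sqrt d+\rho\le s^{8m}$. It therefore corresponds to a ball $B\subset Q$ of radius $r$.

On this ball, $y_i^*\le y_i\le y_i^*+2\rho$ for every $i$, and hence (1) holds. If $y_i^*=0$ for a terminal $i$, then (2) holds on the ball for every $p_i\le1$. If $y_i^*=1$, it holds on the ball whenever $p_i\le1-2\theta$, which fails with probability $\theta$. Thus $v(B)\le s^{2m}\theta=\eta$.

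Suppose next that no exact cover exists. If $y$ violates (1), then $v(q)=1$. Otherwise we claim that
$$\text{at least }s^{m^2-m}\text{ terminals satisfy }y_i\ge4\rho.\tag{3}$$
If this were false, Lemma 1(b) applied to the set of these terminals would give
$$1\le y_0\le s^m\big(4\rho s^{m^2+14m}+2\rho s^{m^2+26m}\big)\le6s^{-m}<1.$$
Each terminal in (3) violates (2) when $p_i>1-\theta$. These events are independent, and each has probability $\theta/2$. Consequently,
$$1-v(q)\le\exp\big(-\theta s^{m^2-m}/2\big)\le\exp(-g\eta).\qquad\square$$

*Proof of Corollaries 1 and 2.* Write $\mu:=\max\{d,1/r\}$. Since $\mu\ge t$, we may assume that it is large.

For Corollary 1, use Theorem 1 with $\epsilon/3$, and take for $\eta$ a power of $1/2$ between $\mu^{-1+5\epsilon/6}$ and $\mu^{-1+\epsilon}$. Then $g\eta\ge\mu^{\epsilon/2}\ge d^{\epsilon/2}$.

For Corollary 2, use Theorem 1 with $\epsilon/2$ and $\eta=1/g$. Run the supposed algorithm up to its time bound, and accept if it returns a point with $v(q)<1/2$. This can be tested exactly, because $1-v(q)$ is a product of normalized interval lengths. If an exact cover exists, then with probability at least $1/8$ we obtain $v(q)\le\mu^{-\epsilon/2}<1/2$. If none exists, every point has $v(q)\ge1-1/\mathrm e>1/2$. Exact cover therefore belongs to RP. □

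## 4. Construction of the linear system

We first build a *basic system* with one input and many outputs. Copies of it are then connected to prove Lemma 1.

Add empty subsets until $t$ is a power of two, at least $8m$, and at least the size of the ground set. Choose a prime $s$ with $t^m\le s\le2t^m$. Let $\mathbb F$ be the field with $s$ elements, and let $\omega$ generate its multiplicative group. Since $m$ is fixed, exhaustive search finds $s$ and $\omega$ in polynomial time.

Number the ground elements from zero, and represent a subset by the polynomial $\sum_i x^i\in\mathbb F[x]$, where $i$ runs over its elements. Let $\varphi_1,\dots,\varphi_t$ represent the given subsets, and let $\varphi_*$ represent the ground set. These polynomials have degree less than $t$. Because $s>t$, an exact cover exists if and only if $\varphi_*$ is a subset sum of $\varphi_1,\dots,\varphi_t$.

For $c\in\mathbb F$ and $a\in\mathbb F^{3m}$, define the *window* and the *fingerprint* of a polynomial $f$ by
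$$W_c(f):=\big(f(c),f(\omega c),\dots,f(\omega^{m-1}c)\big),\qquad H_a(f):=\big(f(a_1),\dots,f(a_{3m})\big).$$
The map $J_{a,c}:=(H_a,W_c)$ is additive and takes values in $\Omega:=\mathbb F^{3m}\times\mathbb F^m$.

Take a complete binary tree with leaves $1,\dots,t$, and write $\nu',\nu''$ for the children of an internal node $\nu$. The basic system has the following real variables, for all $a$ and $c$:

- a scalar *input* $\lambda$, and two scalars $u_{j,0},u_{j,1}$ for each leaf $j$;
- a vector $X_{\nu,a,c}$ indexed by $\Omega$, for each node $\nu$;
- a vector $Y_{\nu,a,c}$ indexed by $\Omega\times\Omega$, for each internal node $\nu$;
- a vector $Z_{\nu,a}$ indexed by $\mathbb F^{3m}\times\mathbb F^{3m}$, for each internal node $\nu$;
- a vector $o_{\nu,c}$ indexed by $\mathbb F^m$, for each internal node $\nu$. Its entries are the *outputs*.

The equations are the following, again for all $a$ and $c$. Those in (E2)–(E5) are imposed at every internal node. Marginals and images of measures are sums over fibers, so all the equations are linear.

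- **(E1)** At each leaf $j$, $X_{j,a,c}=u_{j,0}\,\delta_0+u_{j,1}\,\delta_{J_{a,c}(\varphi_j)}$.
- **(E2)** The two marginals of $Y_{\nu,a,c}$ on $\Omega$ are $X_{\nu',a,c}$ and $X_{\nu'',a,c}$.
- **(E3)** The image of $Y_{\nu,a,c}$ under the addition $\Omega\times\Omega\to\Omega$ is $X_{\nu,a,c}$.
- **(E4)** The marginal of $Y_{\nu,a,c}$ on the pair of fingerprints is $Z_{\nu,a}$.
- **(E5)** The marginal of $X_{\nu,a,c}$ on the window is $o_{\nu,c}$.
- **(E6)** At the root, $X_{\mathrm{root},a,c}=\lambda\,\delta_{J_{a,c}(\varphi_*)}$.

The coefficients are $0$ and $\pm1$, and no equation is empty. There are at most $8ts^{11m+1}$ variables and at most $7ts^{9m+1}$ scalar equations. Both numbers are at most $s^{12m}$. The number of outputs is
$$N:=(t-1)s^{m+1}\le s^{m+2}.$$

An exact cover gives a zero-one solution with $\lambda=1$. Indeed, let $f_\nu$ be the sum of the selected polynomials below $\nu$, and let $u_{j,1}=1-u_{j,0}$ indicate whether subset $j$ is selected. Set
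$$X_{\nu,a,c}=\delta_{J_{a,c}(f_\nu)},\qquad Y_{\nu,a,c}=\delta_{(J_{a,c}(f_{\nu'}),\,J_{a,c}(f_{\nu''}))},$$
and define $Z$ and $o$ by (E4) and (E5). This *standard solution* has $(t-1)s\le s^2$ nonzero outputs.

Without an exact cover, far more outputs are needed.

**Lemma 2.** *Suppose that no exact cover exists. Assign nonnegative values to the variables of the basic system, and let $\Delta$ be the sum of the absolute residuals of all its scalar equations. Let $S$ be a set of fewer than $s^{m-1}$ outputs, and let $\xi$ be the sum of the outputs outside $S$. Then*
$$\lambda\le s(\xi+\Delta).$$

The proof is in Appendix C, and its idea is as follows. Only polynomially many polynomials are compatible with the windows listed in $S$. Some fingerprint distinguishes all of them, and the system contains the equations for every fingerprint. For the distinguishing one, (E4) forces all windows to describe the same pairs of polynomials. Genuine subset sums therefore propagate from the leaves to the root, where they conflict with (E6).

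The basic system has many more variables than outputs. Composition makes this excess negligible.

*Proof of Lemma 1.* Consider words over the alphabet of the $N$ outputs. Take one copy of the basic system for each word $w$ of length less than $m$. Call its input $y_w$, and call its output with index $i$ by the name $y_{wi}$. Thus each output of a copy is the input of a further copy, except at words of length $m$. These last variables are the terminals. The variable $y_0$ is the input of the copy at the empty word.

There are at most $N^m\le s^{m^2+2m}$ copies. This gives the stated bounds on $A$, and the construction takes polynomial time.

If an exact cover exists, set $y_0=1$. Give the standard solution to each copy whose input is one, and the zero solution to every other copy. At most $s^{2m}$ copies are nonzero, and at most $s^{2m}$ terminals equal one. This proves (a).

For (b), put $G:=s^{m-1}$. Call a word $w$ of length $m-j$ *thin* if fewer than $G^j$ terminals of $S$ extend it. Let $\xi_w$ be the sum of the terminals outside $S$ that extend $w$. Let $\Delta_w$ be the total absolute residual of the copies at $w$ and its extensions. We show by induction on $j$ that every thin word satisfies
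$$y_w\le s^j(\xi_w+\Delta_w).\tag{4}$$

For $j=0$, a thin word is a terminal outside $S$, so (4) is clear. For $j>0$, a thin word has fewer than $G$ one-letter extensions that are not thin. Apply Lemma 2 to its copy, with these extensions as the exceptional outputs. The induction hypothesis bounds all the remaining outputs, and (4) follows.

The empty word is thin because $|S|<G^m$. For this word, (4) is the assertion of (b). □

## 5. Example

We apply the construction to the simplest parameter-dependent LMI, a single linear inequality drawn from a finite list. Its homogeneous version is linear classification with mislabeled data, once each data vector is multiplied by its label. Lists may contain repetitions.

**Theorem 2.** *Fix $0<\epsilon<1$.*

(a) *Given a list of rational linear inequalities in $d$ variables, it is NP-hard to approximate the minimum number of violated inequalities within the factor $d^{1-\epsilon}$.*

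(b) *Given a list of nonzero rational vectors $x\in\mathbb{R}^d$, a rational $\gamma>0$, and a positive integer $k$, it is NP-hard to distinguish the following cases:*

- *some unit vector $w$ satisfies $w^{\mathrm T}x\ge\gamma\|x\|$ for all but at most $k$ members of the list;*
- *every $w$ satisfies $w^{\mathrm T}x\le0$ for more than $\max\{d,1/\gamma\}^{1-\epsilon}k$ members.*

*Proof.* Keep the notation of the proof of Theorem 1, and put $k:=s^{2m}$. List each inequality in (1) $s^{m^2-m}$ times. List $y_i\le2\rho$ once for each terminal.

If an exact cover exists, the ball $B$ satisfies all but at most $k$ of these inequalities. Otherwise every point violates at least $s^{m^2-m}$ of them, by (3). The ratio is
$$s^{m^2-3m}>\big(s^{m^2+37m}\big)^{1-\epsilon}\ge\max\{d+1,5/r\}^{1-\epsilon}.\tag{5}$$
This proves (a).

For (b), replace each listed inequality $h^{\mathrm T}q\le b$ by the vector $x=(-h,b)\in\mathbb{R}^{d+1}$. Add $s^{m^2-m}$ copies of $(0,\dots,0,1)$, and put $\gamma:=r/5$.

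Suppose that an exact cover exists. Let $q^*$ be the center of $B$, and let $w$ be the normalization of $(q^*,1)$. The added vectors have margin at least $1/\sqrt2$. Consider an inequality satisfied on $B$, scaled so that $\|h\|=1$. Its slack $\sigma:=b-h^{\mathrm T}q^*$ is at least $r$, and $|b|\le\sigma+1$. Hence
$$\frac{w^{\mathrm T}x}{\|x\|}\ge\frac{\sigma}{\sqrt2(\sigma+2)}\ge\frac r5.$$

Suppose that no exact cover exists. A vector $w$ whose last entry is nonpositive fails on all the added vectors. Every other $w$ is a positive multiple of some $(q,1)$, and it fails on each inequality violated by $q$. Now (5) proves (b) in dimension $d+1$. □

Part (a) matches the exponent of the known factor $d+1$, and part (b) matches that of the hinge loss. Unlike Corollary 1, this theorem compares two violation probabilities that may both be small.

## 6. Conclusion

When a parameter-dependent LMI is only $(r,\eta)$-feasible, random sampling attains the violation probability $O(\min\{d,1/r\})\,\eta$ in polynomial time. Unless NP = RP, neither exponent can be improved, even for LMIs of interval type. A small violation probability is thus easy to reach when a ball of exact solutions exists, but it can be NP-hard to reach when that ball fails on a vanishing fraction of the parameters.

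Several questions remain. The theorems do not determine the factor within subpolynomial terms. The degree of the reduction grows as $\epsilon$ decreases, so the results are asymptotic and say little about problems of moderate size. Finally, the hard instances are not Lyapunov inequalities. It would be useful to know whether the search for a common quadratic Lyapunov function admits a better factor.

## A. Proof of Proposition 1

Fix a ball $B\subset Q$ with center $q^*$, radius $r$, and $v(B)\le\eta$. Call $p$ *good* if $V(q,p)\le O$ on all of $B$, and *bad* otherwise.

Consider an iteration with $V(q^k,p^k)\not\le O$. If $p^k$ is good, then $h\ne0$, because $q^k$ does not minimize the convex function $\|V(\cdot,p^k)^+\|_{\mathrm F}$. Put $u:=h/\|h\|$. The subgradient inequality at $q^*+ru\in B$ gives $u^{\mathrm T}(q^k-q^*)\ge r$. Since the projection does not increase the distance to $q^*$,
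$$\|q^{k+1}-q^*\|^2\le\|q^k-q^*\|^2-r^2.$$

If $p^k$ is bad, we use $\|q^k-q^*\|\le2-r$. The squared distance then increases by at most $2r(2-r)+r^2=4r-r^2$.

Sum these estimates and take expectations. Since $p^k$ is independent of $q^k$, we obtain
$$r^2\sum_{k=0}^{K-1}\mathrm E\,v(q^k)\le1+4r\eta K.$$
The output therefore has expected violation probability at most $5\eta/r$. Markov's inequality completes the proof. □

## B. Proof of Proposition 2

The bound on $v$ is trivial for $\eta>1/2$, so assume $\eta\le1/2$. Use good parameters as in Appendix A. All samples are good with probability at least $(1-\eta)^{1/\eta}\ge1/4$. Condition on this event. The samples are then independent, with the distribution conditioned on the good set.

The feasible set of Step 1 contains the ball of radius $r/2$ about $q^*$, and the program has a unique minimizer $q^\circ$. The ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) finds in $O(d^2\ln(2d/r))$ iterations a feasible $q$ with
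$$\|q-q^\circ\|^2\le\|q\|^2-\|q^\circ\|^2\le\frac{r^2}{4d}.$$
The first inequality is the optimality condition at $q^\circ$. Hence $\|q-q^\circ\|_1\le r/2$, so $q$ lies in the convex hull of the points $q^\circ\pm(r/2)e_i$. It satisfies the LMI at every parameter at which all these points do.

We use the following result of Calafiore and Campi (2005, Theorem 1). Consider a convex program with a linear objective in $d'$ variables and $K$ independent, identically distributed constraints, whose sampled versions have unique solutions. Then the expected probability that a new constraint excludes its solution is at most $d'/(K+1)$.

In epigraph form, our program has $d'=d+1$. By Markov's inequality, with conditional probability at least $1/2$, the good parameters that exclude $q^\circ$ have probability at most $2(d+1)\eta$. Adding the bad parameters gives $v(q)\le(2d+3)\eta$. □

## C. Proof of Lemma 2

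We first give the list bound for folded Reed–Solomon codes in the form needed here. The argument is that of Guruswami and Rudra (2008).

**Lemma 3.** *Let $L\subset\mathbb F\times\mathbb F^m$ have fewer than $s^{m-1}$ elements. Let $T_0$ be the set of polynomials $f$ of degree less than $t$ such that $(c,W_c(f))\in L$ for at least $s/2$ values of $c$. Then $|T_0|\le s^m$.*

*Proof.* Consider the monomials $x^iz_1^{j_1}\cdots z_m^{j_m}$ with $0\le i<s/4$ and $0\le j_1,\dots,j_m<s/(4mt)$. Since $s\ge t^m\ge(8m)^m$, their number is at least
$$\frac s4\Big(\frac{s}{4mt}\Big)^m\ge\frac{s^m}{4(4m)^m}>s^{m-1}.$$
Some nonzero linear combination $\Phi$ of them therefore vanishes on $L$. For $f\in T_0$, the polynomial
$$\Phi\big(x,f(x),f(\omega x),\dots,f(\omega^{m-1}x)\big)$$
has degree less than $s/2$ and at least $s/2$ roots. Hence it is zero.

The polynomial $x^{s-1}-\omega$ is irreducible over $\mathbb F$. Indeed, a root $\zeta$ satisfies $\zeta^{s^i}=\omega^i\zeta$ and so has $s-1$ distinct conjugates. In the field $\mathbb K:=\mathbb F[x]/(x^{s-1}-\omega)$, we have $f(x)^s=f(x^s)=f(\omega x)$. Thus every $f\in T_0$ is a root in $\mathbb K$ of
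$$\Psi(z):=\Phi\big(x,z,z^s,\dots,z^{s^{m-1}}\big).$$

Different tuples $(j_1,\dots,j_m)$ give different powers of $z$, and their coefficients have degree less than $s-1$ in $x$. Hence $\Psi$ is nonzero over $\mathbb K$. Its degree is less than $s^m$. Distinct members of $T_0$ remain distinct in $\mathbb K$, so the bound follows. □

We now prove Lemma 2 in three steps.

*Step 1: choice of a fingerprint.* An output is indexed by a triple $(\nu,c,z)$ with $z\in\mathbb F^m$. Let $L$ be the set of pairs $(c,z)$ such that $(\nu,c,z)\in S$ for some $\nu$. With $T_0$ from Lemma 3, put
$$T:=T_0\cup\{0,\varphi_1,\dots,\varphi_t,\varphi_*\},$$
so that $|T|\le2s^m$.

For uniformly random $a$, two distinct members of $T$ have the same fingerprint with probability at most $(t/s)^{3m}\le s^{3-3m}$. There are at most $2s^{2m}$ pairs, and $2s^{3-m}<1$. Hence $H_a$ is injective on $T$ for some $a$. Fix this $a$ and omit it from the notation.

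For a node $\nu$, let $T_\nu$ be the set of members of $T$ that are subset sums of the polynomials at the leaves below $\nu$. Define
$$b_{\nu,c}:=X_{\nu,c}\big(\Omega\setminus J_c(T_\nu)\big),\qquad b_\nu:=\frac1s\sum_{c\in\mathbb F}b_{\nu,c}.$$
At a leaf $j$ we have $T_j=\{0,\varphi_j\}$, and (E1) gives $b_j\le\Delta$.

*Step 2: an internal node.* We prove that
$$b_\nu\le3(b_{\nu'}+b_{\nu''})+2\xi+9\Delta.\tag{6}$$
Put $\Gamma:=T_{\nu'}\times T_{\nu''}$. For $U\subset\Gamma$, write
$$Y_c[U]:=Y_{\nu,c}\big((J_c\times J_c)(U)\big),\qquad Z[U]:=Z_\nu\big((H\times H)(U)\big).$$
Since $H$ is injective on $T$, these are nonnegative measures on $\Gamma$.

Let $e_c$ be the mass of $Y_{\nu,c}$ outside $(J_c\times J_c)(\Gamma)$, and let $\bar e$ be its average over $c$. Nonnegativity and (E2) give
$$\bar e\le b_{\nu'}+b_{\nu''}+\Delta.\tag{7}$$

Consider the points of $\Omega\times\Omega$ whose pair of fingerprints lies in $(H\times H)(U)$. By injectivity, those among them that belong to $(J_c\times J_c)(\Gamma)$ are exactly the points of $(J_c\times J_c)(U)$. Their total mass under $Y_{\nu,c}$ is therefore between $Y_c[U]$ and $Y_c[U]+e_c$. By (E4),
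$$Y_c[U]-\Delta\le Z[U]\le Y_c[U]+e_c+\Delta.\tag{8}$$

Now define
$$U_c:=\{(f',f'')\in\Gamma:(c,W_c(f'+f''))\notin L\},\qquad U_*:=\{(f',f'')\in\Gamma:f'+f''\notin T\}.$$
Under addition and passage to the window, the mass $Y_c[U_c]$ is sent to outputs outside $S$. Equations (E3) and (E5) thus give $Y_c[U_c]\le\xi+\Delta$. By (8),
$$Z[U_c]\le\xi+e_c+2\Delta.$$

The sum of a pair in $U_*$ is not in $T_0$. Such a pair therefore belongs to $U_c$ for more than half of the values of $c$. Because $Z$ does not depend on $c$, averaging yields
$$Z[U_*]\le\frac2s\sum_cZ[U_c]\le2\xi+2\bar e+4\Delta.\tag{9}$$

The sum of a pair in $\Gamma\setminus U_*$ belongs to $T_\nu$, since the two children have disjoint sets of leaves. Hence (E3) and (8) give
$$b_{\nu,c}\le e_c+Y_c[U_*]+\Delta\le e_c+Z[U_*]+2\Delta.$$
Averaging over $c$ and substituting (9) gives $b_\nu\le3\bar e+2\xi+6\Delta$. Together with (7), this proves (6).

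*Step 3: the root.* By (6) and induction, a node of height $\ell$ satisfies
$$b_\nu\le(3\cdot6^\ell-2)(\xi+\Delta).$$
The root has height $\log_2t$, so $6^\ell\le t^3$ there.

Since no exact cover exists, $\varphi_*\notin T_{\mathrm{root}}$. As $\varphi_*\in T$ and $H$ is injective on $T$, it follows that $J_c(\varphi_*)\notin J_c(T_{\mathrm{root}})$ for every $c$. Equation (E6) now gives
$$\lambda\le b_{\mathrm{root}}+\Delta\le3t^3(\xi+\Delta)\le s(\xi+\Delta).\qquad\square$$
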